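# Polynomial, Intermediate and Exponential Growth of Streaming Trigger Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite event recognition systems run indefinitely, so the growth of their data structures matters. Streaming Trigger Graphs (STGs) materialise Temporal Datalog programs, relying on minimisation and forgetting to stay small. We establish limits on all such optimisations, for graphs that are correct on every stream and whose negative edges are complete, as in the original algorithm. For projection-free programs, we prove a gap theorem: the number of nodes per time-point, up to time $t$, either can be kept polynomial or must reach $2^{t^\varepsilon}$, and the two cases can be distinguished effectively. The gap cannot be widened, since for each $k\ge2$ some propositional program has optimal growth $2^{\Theta(t^{1/k}(\log t)^{1-1/k})}$. Below the gap, every rate $\Theta(t^\alpha)$ with positive rational $\alpha$ occurs. Finally, for regular queries over nullary events, we characterise when every safe, globally stratified encoding needs exponential growth.

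## 1 Introduction

Composite event recognition (CER) derives high-level situations from an unbounded stream of events. Mantenoglou (2026) compiles two CER languages, fragments of LARS and of the Event Calculus, into a forward-propagating Temporal Datalog with negation, which we call TD→. The compiled programs are evaluated with Streaming Trigger Graphs (STGs), which extend the trigger graphs of Tsamoura et al. (2021).

An STG node applies one rule at one time-point, and reads each positive condition from one earlier node. Alternative derivations thus occupy different nodes, and these multiply as time passes. The materialisation algorithm, STGmat, counters this by deleting subsumed nodes and forgetting old ones, but no bound on the remaining nodes is given. We ask what the best possible choice of nodes achieves.

We measure an STG by its *width*, the largest number of nodes at one time-point up to $t$. Graphs must be correct on every stream and must wire negation as STGmat does (Definition 2). Familiar growth measures of finite automata are polynomial of integer degree or exponential. STG width behaves differently, even for propositional programs.

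We make three **contributions**. **First**, for projection-free programs, a class containing every example in (Mantenoglou 2026), we prove that optimal width is polynomial or at least $2^{t^\varepsilon}$, and that it is decidable which holds. **Second**, we construct propositional programs of intermediate growth, which show that this gap is optimal, and programs of growth $\Theta(t^\alpha)$ for every rational $\alpha>0$. **Third**, we determine what a better translation can gain for regular queries over nullary events. Among safe, globally stratified programs, linear width is achievable if the query is quasi-aperiodic, and exponential width is necessary otherwise. With temporal stratification, constant width is always achievable.

## 2 Background

### 2.1 Temporal Datalog

A TD→ program is a finite set of rules $h(\mathbf X,T)\leftarrow l_1,\dots,l_m$. Each condition $l_i$ is a possibly negated atom $p(\mathbf Y,T-k)$ with *offset* $k\ge0$. Predicates are extensional (*events*) or intensional, and heads are intensional. A body need not contain a positive condition.

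Programs are *temporally stratified*: the conditions with offset 0 create no dependency cycle through negation. A program is *globally stratified* if all its conditions together create no such cycle. Time-points are positive integers, and atoms at earlier times are false. A stream is a set of event facts. The perfect model is computed one time-point at a time, and stratum by stratum within a time-point.

**Definition 1 (Program Classes).** A program is *projection-free* if each object variable of a rule occurs in its head. It is *safe* if each object variable of a rule occurs in a positive condition. It is *propositional* if all predicates are nullary, i.e., have no object arguments.

Our constructions detect time-point 1 using an arbitrary nullary event $e$:

$$tick(T)\leftarrow e(T).\qquad tick(T)\leftarrow \mathsf{not}\ e(T).\qquad first(T)\leftarrow \mathsf{not}\ tick(T-1).$$

### 2.2 Streaming Trigger Graphs

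**Definition 2 (STG).** An *execution graph* for $P$ is an acyclic graph whose nodes are labelled with a rule and a time-point, with finitely many nodes per time-point. Consider a node with time $t$ and a condition of its rule on an intensional atom $p(\mathbf Y,T-k)$.

- If the condition is positive, it has a *p-edge* from one node with head predicate $p$ and time $t-k$.
- If it is negative, it has an *n-edge* from all such nodes.

On a stream, a node holds the facts that its rule derives at $T=t$, reading events from the stream and other conditions from the sources of their edges. The graph is an *STG for $P$* if, on every stream, its nodes together hold exactly the intensional facts of the perfect model.

The original definition also tolerates n-edges from only some of the eligible nodes, which lets a rule fire although one of its negative conditions is false. STGmat builds complete n-edges, its correctness proof relies on them, and we require them throughout. We also let rules mix events and intensional conditions. Separating them with copy predicates costs $O(1)$ nodes per time-point.

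By induction over time-points and strata, a graph is correct on a stream iff it derives every intensional fact *when negative conditions are evaluated in the perfect model*. We use this reading from now on, and specify graphs by their nodes and p-edges.

**Definition 3 (Width).** The *width* of a graph at $t$ is the maximum, over $s\le t$, of the number of nodes with time $s$. A program has *optimal growth* $\Theta(f)$ if some STG for it has width $O(f)$ and every STG for it has width $\Omega(f)$. Optimal growth $2^{\Theta(f)}$ is defined analogously.

Forgetting does not reduce width, since it removes only nodes of past time-points.

**Example 1 (Inertia).** Consider these rules from (Mantenoglou 2026):

$$\begin{aligned}
safe(X,T)&\leftarrow repair(X,T-1).\\
safe(X,T)&\leftarrow safe(X,T-1),\ \mathsf{not}\ warning(X,T-1).
\end{aligned}$$

The p-edges of a node lead back to one repair time. A device repaired only at time $s$ needs the node leading back to $s$. Thus $t-1$ nodes at time $t$ are necessary and sufficient.

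## 3 From Trigger Graphs to Path Covers

We first remove object arguments, and then view nodes as paths in a fixed finite graph.

**Lemma 1 (Grounding).** For a projection-free program $P$, one can compute a propositional program $P^\circ$ such that STGs for either program convert into STGs for the other, with width increased by at most a constant factor.

*Proof.* Let $O$ contain the constants of $P$ and as many further objects as its largest arity. Let $P^\circ$ consist of all rule instances over $O$. Ground atoms become nullary predicates and keep their extensional or intensional status. A rule instance is determined by the rule and its head, so facts over $O$ depend only on facts over $O$.

Given an STG for $P$, process its nodes in topological order and make one copy for each instance of the node's rule. Connect each positive intensional condition to the unique copy of the original source with the required head. Discard the copy if no such source exists. A copy is non-empty exactly when the original node holds its head, and the head of a discarded copy is never held by that node. This gives an STG for $P^\circ$.

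Conversely, relabel each node of an STG for $P^\circ$ with a rule that it instantiates. The result derives all facts over $O$. Every other fact is mapped to one over $O$ by a permutation of objects fixing the constants, so it is derived as well. ∎

Now let $P$ be propositional with largest offset $d$. The *snapshot* at $t$ is the set of pairs $(p,k)$, $0\le k\le d$, such that $p(t-k)$ is true. It is determined by the previous snapshot and the events at $t$. Hence the *traces*, i.e., the snapshot sequences of stream prefixes, form an effectively regular language. So does the set $L_p$ of traces whose last snapshot contains $(p,0)$.

**Definition 4 (Plan Graph).** The vertices of the *plan graph* are the sets of pairs $(p,k)$ with $p$ intensional and $0\le k\le d$. Put $g^+=\{(p,k+1):(p,k)\in g\}$. There is an edge $(g,\rho,g')$ for each list $\rho$ of rules with distinct heads such that:

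- for each positive intensional condition $p(T-k)$ in $\rho$, either $(p,k)\in g^+$, or $k=0$ and $p$ is an earlier head in $\rho$;
- $g'\subseteq g^+\cup\{(p,0):p\text{ is a head in }\rho\}$.

The *label* of the edge is the set of snapshots satisfying all event conditions and negative conditions in $\rho$.

A path *fits* a word if they have equal length and each letter belongs to the corresponding label. A *plan* is a path from $\emptyset$. It is a *plan for $p$* if it ends in $\{(p,0)\}$. A set of plans is *complete* if, for every intensional $p$, each word of $L_p$ is fitted by a plan for $p$ in the set.

**Lemma 2 (Nodes and Plans).**

1. For each node with head $p$ and time $t$, some plan for $p$ fits the length-$t$ trace of every stream on which the node is non-empty.
2. A complete, prefix-closed set with $N(t)$ plans of length $t$ yields an STG with at most $|P|\,N(t)$ nodes at time $t$.
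3. The set of all plans is complete.

*Proof.* (1) Let $A$ contain the node and its ancestors along p-edges. For each pair of a head and a time occurring in $A$, select the first node with that pair in a topological order. Let $\rho_i$ list the rules of the selected nodes with time $i$, in that order. For $i<t$, let $g_i$ contain the pairs $(q,k)$, $0\le k\le d$, such that $(q,i-k)$ occurs in $A$. Put $g_t=\{(p,0)\}$. The edges $(g_{i-1},\rho_i,g_i)$ form a plan. If the node is non-empty, so are all its ancestors, and the plan fits.

(2) Create a node for each plan in the set and each rule on its last edge. Suppose the plan has length $t$ and the rule has a positive intensional condition $q(T-k)$. Tracing $(q,k)$ backwards shows that edge $t-k$ has a rule for $q$. Take the p-edge from the node of that rule for the prefix of length $t-k$. If a plan fits a trace, then by induction its nodes and those of its prefixes are non-empty.

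(3) At each time-point, list one rule deriving each true intensional atom, in the order of derivation. Use the intensional parts of the snapshots as vertices, shrinking the last one to $\{(p,0)\}$. ∎

## 4 The Gap Theorem

**Theorem 1 (Gap).** Every projection-free program $P$ has an STG of width $2^{O(t)}$, and exactly one of the following holds.

- (a) $P$ has an STG of width $t^{O(1)}$.
- (b) For some $\varepsilon>0$, every STG for $P$ has width at least $2^{t^\varepsilon}$ for all large $t$.

It is decidable which case holds.

We adapt the stabilisation method for distance automata (Leung 1991; Simon 1994). That method retains the loops of cost zero. Our paths have no costs, so we retain the loops that one path can follow without knowing the input.

### 4.1 Blind Stabilisation

Fix a finite graph with vertex set $Q$ and edges labelled by subsets of a finite alphabet $\Gamma$. Fix also a morphism $\eta$ from $\Gamma^+$ to a finite semigroup. A *value* is a pair $(s,R)$ of an element of this semigroup and a relation $R\subseteq Q\times Q$. Values are multiplied componentwise. The value $[a]$ of a letter consists of $\eta(a)$ and the endpoint pairs of the edges whose label contains $a$.

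**Definition 5 (Blind Stabilisation).** The *period* $\delta$ of a non-empty set $V\subseteq\Gamma^+$ is the gcd of its word lengths. Its *mask* is the sequence $C_1,C_2,\dots$, where $C_i$ contains the letters occurring in words of $V$ at positions congruent to $i$ modulo $\delta$. A closed path is *$V$-blind* if its length is a positive multiple of $\delta$ and its $i$-th label contains $C_i$, for each $i$. For an idempotent value $e=(s,R)$, put

$$e^V=(s,RZR),\qquad Z=\{(r,r)\in R:\text{some $V$-blind closed path starts at }r\}.$$

**Definition 6 (Derivable Pairs).** The *derivable* pairs of a word and a value are generated by three rules.

- (D1) $(a,[a])$ is derivable for each letter $a$.
- (D2) If $(v,m)$ and $(v',m')$ are derivable, so is $(vv',mm')$.
- (D3) Let $e$ be idempotent and $V$ be finite and non-empty, with $(v,e)$ derivable for all $v\in V$. Then $(w,e^V)$ is derivable for all $w\in V^+$.

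Every derivable pair has the form $(w,(\eta(w),R))$. We show that the pairs in $R$ are cheap to realise for a suitable derivation, while the pairs outside $R$ are expensive for every derivation.

### 4.2 Small Covers

A path is *$k$-simple* if it is a concatenation of at most $k$ edge sequences, each having a period of at most $k$. These paths form a prefix-closed regular set with $O(t^{k-1})$ members of length $t$.

We use the factorisation forest theorem (Simon 1990a). For each finite semigroup there is a constant $c$ such that every non-empty sequence of its elements can be multiplied out by a tree of height at most $c$, in which each inner node either is binary or has children that all evaluate to the same idempotent.

**Lemma 3 (Simple Paths).** There is $k$ such that every word $w$ has a derivable pair $(w,(\eta(w),R))$ in which each pair of $R$ is joined by a $k$-simple path fitting $w$.

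*Proof.* Let $\mathcal H$ be the finite semigroup of values in derivable pairs. For each idempotent $e\in\mathcal H$, let $K_e$ be the set of words $v$ with $(v,e)$ derivable. Choose a finite $V_e\subseteq K_e$ with the same period and mask as $K_e$, and put $e^\sharp=e^{V_e}\in\mathcal H$. Then $e^V=e^\sharp$ whenever $V_e\subseteq V\subseteq K_e$.

Call $e$ *unstable* if $e^\sharp\ne e$. Let the *rank* of a value be the size of the two-sided ideal that it generates in $\mathcal H$. The rank of a product is at most that of each factor. Since $Z\subseteq ZRZ$ and $Z$ is contained in the identity, $e^\sharp$ is idempotent. Moreover, $e^\sharp=ee^\sharp e$. In a finite semigroup, two idempotents so related are equal if they generate the same ideal. Thus $e^\sharp$ has smaller rank than $e$ when $e$ is unstable.

**Trees of bounded height.** Consider trees with letters as leaves, binary nodes that multiply values, and *♯-nodes*. A ♯-node has at least two children of one idempotent value $e$, and has value $e^\sharp$. The word and the value of such a tree form a derivable pair: at a ♯-node, apply (D3) to $V_e$ together with the children's words.

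We show by induction on $j$ that any non-empty sequence of trees with values of rank at most $j$ can be joined into one tree, adding at most $j(c+4)$ to the height. For $j=0$ there is no such sequence.

Call a sequence *calm* if no two adjacent segments have the same unstable idempotent as their product. A factorisation forest of a calm sequence needs only stable idempotents at its non-binary nodes. It therefore joins the sequence into a tree whose value is its product, adding height at most $c$.

Repeatedly cut off the shortest non-calm prefix of the given sequence, leaving a calm remainder. Each piece has the form $xyz$, where $y$ and $z$ have the same unstable product $e$. Here $x$, $y$, and $z$ without its last member are calm or empty. Join each of $x,y,z$ into a tree, place $y$ and $z$ under a ♯-node, and multiply by $x$ if it is non-empty. This adds height at most $c+3$ and gives rank below $j$. Join the resulting trees by induction, and attach the remainder with one binary node. This proves the claim, so every word has a tree of bounded height.

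**Paths.** We bound $k$ by induction on the height. Leaves and binary nodes are immediate. Consider a ♯-node with children's words $w_1,\dots,w_m$ of value $e=(s,R)$. Take $(q,r)\in R$, $(r,r)\in Z$ and $(r,q')\in R$. Fix a $V_e$-blind closed path at $r$. Its length $\ell$ depends only on $e$ and $r$, and its powers fit every concatenation of children whose length is divisible by $\ell$.

Use inductive paths from $q$ to $r$ on $w_1$, and from $r$ to $q'$ on $w_m$. Cross $w_2\cdots w_{m-1}$ as follows. From the current boundary between children, move to the last boundary of this stretch with the same position modulo $\ell$, using a power of the closed path. If the stretch is not finished, cross one child with an inductive path for $(r,r)\in R$, and repeat. No residue is used twice. The whole path thus consists of at most $\ell+2$ inductive paths and $\ell$ powers. ∎

### 4.3 Hard Distributions

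**Lemma 4 (Hard Words).** For each derivable pair $(w,(\eta(w),R))$, there is a polynomial $f$ with the following property. For all $n,M\ge1$, there is a random word $X$, of a fixed length at most $f(n,M)$, such that:

1. $\eta(X)=\eta(w)$ always;
2. $|X|\equiv|w| \pmod M$, and for each position $i$ of $w$ there is a position $i'\equiv i\pmod M$ at which $X$ always carries the $i$-th letter of $w$;
3. each path whose endpoint pair is outside $R$ fits $X$ with probability at most $2^{-n}$.

*Proof.* We use induction on the derivation. For (D1), take the letter itself. For (D2), concatenate the two random words. A path with endpoints outside the product relation splits at a fixed position, and one of its parts has endpoints outside the corresponding relation.

For (D3), let $e=(s,R_e)$, so that $R=R_eZR_e$. Let $\delta$ and $(C_i)$ be the period and mask of $V$.

**Blocks.** Obtain $X_0$ by induction for some member of $V$, with parameters $(n,\delta)$. For each $v\in V$, obtain $X_v$ with parameters $(n,M|X_0|)$. Call these random words *blocks*. By property 2, their lengths have gcd $\delta$. The largest length $\Lambda$ is polynomially bounded in $n$ and $M$.

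Every multiple of $\delta$ that is at least $\Lambda^2$ is a sum of block lengths. Indeed, its residue modulo $\Lambda$ is reached by fewer than $\Lambda$ summands, and copies of $\Lambda$ supply the rest.

**Layouts.** Put $B=2(\Lambda^2+\Lambda)+(|Q|+1)\Lambda$, and call the central $(|Q|+1)\Lambda$ positions of $[1,B]$ the *window*. For each window position $i$ and each $a\in C_i$, we form a *layout*: a sequence of blocks of total length $B$ that always carries $a$ at position $i$. By property 2, some block always carries $a$ at a position $i'\equiv i\pmod\delta$. Place it after $i-i'$ positions. The spaces before and after it are multiples of $\delta$ of size at least $\Lambda^2$, so they can be filled with blocks.

Let $J$ be the number of pairs $(i,a)$. Obtain a random word $Y$ by choosing one of the $J$ layouts uniformly and sampling its blocks independently. Write $w=v_1\cdots v_m$ with $v_j\in V$, and put

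$$X=X_{v_1}\cdots X_{v_m}\,Y_1\cdots Y_{nMJ},$$

where all factors are independent and each $Y_j$ is distributed as $Y$. The length is fixed and polynomially bounded. Property 1 holds because $s$ is idempotent. Property 2 holds because of the first $m$ factors, as the length of the rest is divisible by $M$.

**Property 3.** Fix a path of length $|X|$ with endpoints outside $R_eZR_e$. All block boundaries lie at multiples of $\delta$. There are two cases.

Suppose that the window of each $Y_j$ has a position $i$ where the path's label misses some $a\in C_i$. Each $Y_j$ then prevents a fit with probability at least $1/J$, independently. The path fits with probability at most $(1-1/J)^{nMJ}\le2^{-n}$.

Otherwise, the labels contain the mask throughout some window. Condition on all choices of layouts. That window, including its ends, contains at least $|Q|+1$ block boundaries. The path visits the same vertex $r$ at two of them, and between them it is $V$-blind. If its endpoints on every block were in $R_e$, idempotence would give $(r,r)\in Z$ and place its overall endpoints in $R_eZR_e$. So on some block, determined by the layouts alone, its endpoints are outside $R_e$. It fits that block with probability at most $2^{-n}$. ∎

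### 4.4 Deciding the Growth

*Proof of Theorem 1.* By Lemma 1, assume that $P$ is propositional. Lemma 2(2–3) gives the exponential upper bound. Apply Lemmas 3 and 4 to the plan graph, with a morphism $\eta$ recognising all the $L_p$. Call a derivable pair $(w,(\eta(w),R))$ a *witness* if, for some $p$, we have $w\in L_p$ and $(\emptyset,\{(p,0)\})\notin R$.

If there is no witness, Lemma 3 shows that the $k$-simple plans are complete for some $k$. Lemma 2(2) then gives (a).

If there is a witness, apply Lemma 4 with $M=1$. The random word always belongs to $L_p$, so it is the trace of a stream on which $p$ holds at time $|X|\le f(n,1)$. By Lemma 2(1), each node for $p$ at that time is non-empty with probability at most $2^{-n}$. There must therefore be at least $2^n$ such nodes. This holds for every $n$, giving (b).

To decide the case, run two searches in parallel. One enumerates derivable pairs and looks for a witness. This is effective, since blind closed paths can be found in the product of the graph with a counter modulo $\delta$. The other tests, for $k=1,2,\dots$, whether the $k$-simple plans are complete, which amounts to inclusions between regular languages. Exactly one search succeeds. ∎

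The lower bound also affects graphs that are tailored to one stream.

**Corollary 1 (A Single Stream).** Let $P$ be a projection-free program in case (b), without constants or nullary events. For each large $N$, there is a stream with $O(N)$ objects such that every execution graph correct on this stream has at least $N/(\log N)^{O(1)}$ nodes at some time $t\le(\log N)^{O(1)}$.

*Proof.* Take $n=\lceil\log_2 2N\rceil$ above, and put $t=|X|$. Draw $N$ independent samples of $X$. Choose $j=O(t)$ such that there are fewer than $2^j$ plans of length $t$. The probability that some plan fits $j$ samples is below $2^jN^j2^{-nj}\le1$, so fix samples for which none does. Realise them on $N$ disjoint copies of the set $O$ of Lemma 1.

The atom $p$ holds at $t$ in each copy. For a given node, the constructions in Lemmas 1 and 2(1) produce the same plan for every copy. Thus each node derives $p$ for fewer than $j$ copies. ∎

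## 5 Growth on Both Sides of the Gap

### 5.1 Intermediate Growth

The next theorem shows that no single $\varepsilon$ works for all programs in Theorem 1. The nesting of levels is inspired by the automata of nondeterministic complexity $\Theta(n^{1/k})$ of Simon (1990b). Here, one graph must also serve all predicates and all time-points.

**Theorem 2 (Intermediate Growth).** For each $k\ge2$, some globally stratified propositional program has optimal growth $2^{\Theta(t^{1/k}(\log t)^{1-1/k})}$.

*Proof.* Use events $e_1,\dots,e_k$. The *level* of a time-point is the largest $j$ such that $e_j$ occurs there, or 0 if none does. Write $[{=}j]$ and $[{<}j]$ for the conjunctions of event literals stating that the level of $T$ equals $j$, or is below $j$. The rules are:

$$\begin{array}{lll}
\text{seed:}& q_k(T)\leftarrow first(T). &\\
& q_j(T)\leftarrow[{=}j{+}1]. & (j<k)\\
\text{copy:}& q_j(T)\leftarrow q_j(T-1),[{<}j]. & (j\le k)\\
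& q_j(T)\leftarrow q_j(T-1),[{=}j]. & (j\le k)\\
\text{up:}& q_{j+1}(T)\leftarrow q_j(T-1),[{=}j{+}1]. & (j<k)\\
\text{down:}& q_j(T)\leftarrow q_k(T). & (j<k)
\end{array}$$

Every $q_j$ is always true. Each node for $q_j$ ends a chain of rule applications that starts with a seed.

**Lower bound.** For large $t$, put $\lambda=\lceil\log_2t\rceil$ and $n=\lfloor(t/(4k\lambda))^{1/k}\rfloor$. Let $c_1=4k$, and $c_j=4k\lambda n^{j-1}$ for $j\ge2$. For each $j$, divide time into *$j$-cells* of length $c_j$. In each $j$-cell, independently place one $e_j$, uniformly among the time-points in its first half that are congruent to $j$ modulo $k$. Different events never coincide. There are two choices per cell for $j=1$, and at least $n$ for $j\ge2$.

Fix a chain ending in $q_k(t)$ that can fire. If its seed uses $first$, it determines every occurrence of $e_k$ in $(1,t]$. Since $t\ge nc_k$, it fires with probability at most $n^{-(n-1)}$.

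Otherwise, it starts with $q_j$, $j<k$, at a time $x$, and first moves up at a time $y>x$. Both times must carry $e_{j+1}$, so at least $c_{j+1}/2$ time-points lie between them. The copy rules determine every occurrence of $e_j$ there, and hence the choices in at least $c_{j+1}/(2c_j)-1$ cells. The chain fires with probability at most $2^{-(n\lambda/2-1)}$ for $j=1$, and $n^{-(n/2-1)}$ for $j\ge2$.

As $\log n=\Theta(\lambda)$, all these probabilities are $2^{-\Omega(n\lambda)}$. Some chain must always fire, so there are $2^{\Omega(n\lambda)}$ nodes at time $t$.

**Upper bound.** Divide the time-points after 1 into *epochs* $(h,2h]$, where $h=2^i$. In epoch $i$, put $\lambda=i+1$ and $n=\lceil(h/\lambda)^{1/k}\rceil$.

Suppose that $h\le x\le y\le2h$, that $y-x\le\lambda n^j$, and that no level in $(x,y]$ exceeds $j$. We claim that some firing chain reaches $q_j(y)$ from $q_j(x)$ or from a seed in $(x,y]$. The chain consists of at most $\lambda n$ consecutive copy steps for $q_1$, and $O(jn)$ runs that each repeat one rule.

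For $j=1$, copy from $x$. For $j>1$, do the same if $(x,y]$ has at most $n$ points of level $j$. Otherwise, among the last $n+1$ such points, two consecutive ones $x'<x''$ have distance at most $\lambda n^{j-1}$. A seed gives $q_{j-1}(x')$, so induction gives a chain from a seed to $q_{j-1}(x''-1)$. Move up at $x''$ and copy until $y$, passing fewer than $n$ points of level $j$. This proves the claim.

The claim applies with $j=k$ and $x=h$ to every $y$ in the epoch. There are $2^{\lambda n}(2h)^{O(n)}=2^{O(n\lambda)}$ chains of this form, including prefixes. Add them all to the graph, attaching those that start from $q_k(h)$ to every node for $q_k(h)$. Finally, apply the down rules to each node for $q_k$.

Epoch $i$ multiplies the width by at most $2^{O(2^{i/k}(i+1)^{1-1/k})}$. These exponents grow geometrically, so their sum over $2^i<t$ is $O(t^{1/k}(\log t)^{1-1/k})$. ∎

### 5.2 Rational Exponents

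Let $\Sigma$ be the alphabet of subsets of a finite set of nullary events. A program over these events *expresses* $L\subseteq\Sigma^+$ if a designated predicate holds at $t$ exactly when the first $t$ letters of the stream form a word of $L$.

**Lemma 5 (Monitors).** Each regular $L\subseteq\Sigma^+$ is expressed by a propositional TD→ program with an STG of constant width.

*Proof.* Take a deterministic automaton for $L$ with initial state $s_0$. Let $\langle a\rangle$ be the conjunction of event literals describing letter $a$ at $T$. For all states $s$ and letters $a$, use:

$$\begin{aligned}
in_{s_0\cdot a}(T)&\leftarrow\langle a\rangle,\ \mathsf{not}\ tick(T-1).\\
in_{s\cdot a}(T)&\leftarrow\langle a\rangle,\ \mathsf{not}\ first(T),\ \textstyle\bigwedge_{s'\ne s}\mathsf{not}\ in_{s'}(T-1).\\
goal(T)&\leftarrow\textstyle\bigwedge_{s'\text{ rejecting}}\mathsf{not}\ in_{s'}(T).
\end{aligned}$$

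By induction, $in_s$ holds exactly for the current state $s$. No rule has a positive intensional condition, so one node per rule and time-point suffices. ∎

**Theorem 3 (Rational Exponents).** For each rational $\alpha>0$, some propositional program has optimal growth $\Theta(t^\alpha)$.

*Proof.* Start with $\alpha=1/v$. Let $x_1<x_2<\cdots$ be the occurrence times of a single event, with missing occurrences set to $\infty$. Define disjoint *zones* of time-points by $Z_0=\{x_1\}$ and $Z_j=(x_j,x_{j+1}]$ for $1\le j\le v$. Lemma 5 provides predicates $zone_j$ for membership in them. Add:

$$p(T)\leftarrow first(T).\qquad p(T)\leftarrow p(T-1),\ \mathsf{not}\ zone_j(T).\quad(0\le j\le v)$$

The predicate $p$ is always true. A chain from $p(1)$ to $p(t)$ is a colouring of $[2,t]$ with colours $0,\dots,v$. It fires iff, for each $j$, no point of $Z_j$ has colour $j$.

**Lower bound.** Let $n\ge2$ and $t=3n^v+1$. Choose $x_1$ uniformly in $[2,n^v+1]$, and put $x_{j+1}=x_j+n^j$ for $1\le j\le v$. Fix a colouring. Let $Y_j$ contain the points of colour $j$ whose next $n^j$ points lie in $[2,t]$ and have other colours. Then $|Y_j|\le t/n^j\le4n^{v-j}$.

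If the colouring fires, $x_1$ has some colour $j\ge1$. The last point of colour $j$ in $[x_1,x_j]$ then belongs to $Y_j$. Since $x_j-x_1<2n^{j-1}$, this leaves at most $8n^{v-1}$ values of $x_1$ for each $j$. The colouring fires with probability at most $8v/n$, so $\Omega(n)$ nodes are needed.

**Upper bound.** Colour everything outside the epoch $(h,2h]$ containing $x_1$ with 0. If there is no such epoch, we are done. If $Z_v$ misses the epoch, colour the epoch with $v$.

Otherwise, let $n=\lceil h^{1/v}\rceil$, and let $d_j$ count the points of $Z_0\cup\dots\cup Z_j$ in the epoch. Take the least $j\ge1$ with $d_j\le n^j$, which exists since $d_v\le h$. Then $d_{j-1}\ge n^{j-1}$, so $[x_1,x_j]$ contains a multiple $y$ of $n^{j-1}$. We have $x_1\in(y-n^j,y]$, while the part of $Z_j$ in the epoch lies in $(y,y+n^j]$. Colour the epoch with period $2n^j$, giving these two intervals the colours $j$ and 0, respectively. This colouring fires.

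The colouring is determined by $j$ and $y\bmod 2n^j$, so each epoch contributes at most $2vn+1$ colourings. Merge their common prefixes. At time $t$, there remain $1+\sum_{2^i<t}O(2^{i/v})=O(t^{1/v})$ nodes for $p$.

For $\alpha=u/v$, take $u$ copies over distinct events, and add $all(T)\leftarrow p_1(T),\dots,p_u(T)$. Combining their nodes in all ways gives width $O(t^{u/v})$. On independent copies of the random stream, each node for $all$ is non-empty with probability at most $(8v/n)^u$, giving the matching lower bound. ∎

## 6 Changing the Translation

The preceding bounds concern a given program, whereas a compiler may choose among equivalent ones. Lemma 5 achieves constant width, but uses recursion through negation. The LARS translation of Mantenoglou (2026) produces globally stratified programs. We now determine what any translation into that class can achieve.

A regular language with syntactic morphism $\eta$ is *quasi-aperiodic* if no set $\eta(\Sigma^n)$ contains a non-trivial group. For regular languages, this is equivalent to first-order definability with order and modular position predicates, and to membership in AC⁰ (Barrington et al. 1992).

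**Theorem 4 (Globally Stratified Encodings).** Let $L\subseteq\Sigma^+$ be regular. If $L$ is quasi-aperiodic, some globally stratified propositional program expressing $L$ has an STG of width $O(t)$. Otherwise, every STG for every safe, globally stratified program expressing $L$ has width $2^{\Omega(t)}$, whatever the arities of its intensional predicates.

*Proof.* **Upper bound.** First-order properties of finite words are expressible at the last position using Boolean connectives and the strict *since* operator $\mathsf S$ (Kamp 1968). We treat modular predicates as additional atoms. They are computed by a cycle of rules started by $first$, with one node per modulus and time-point.

For each subformula $\varphi$, introduce predicates $y_\varphi$ and $n_\varphi$, with $n_\varphi(T)\leftarrow\mathsf{not}\ y_\varphi(T)$. For an atom, $y_\varphi$ copies it. The remaining rules are:

$$\begin{aligned}
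y_{\neg\varphi}(T)&\leftarrow\mathsf{not}\ y_\varphi(T).\\
y_{\varphi\wedge\psi}(T)&\leftarrow\mathsf{not}\ n_\varphi(T),\ \mathsf{not}\ n_\psi(T).\\
y_{\varphi\mathsf S\psi}(T)&\leftarrow\mathsf{not}\ n_\psi(T-1),\ \mathsf{not}\ first(T).\\
y_{\varphi\mathsf S\psi}(T)&\leftarrow y_{\varphi\mathsf S\psi}(T-1),\ \mathsf{not}\ n_\varphi(T-1).
\end{aligned}$$

This program is globally stratified. Each *since* predicate needs fewer than $t$ nodes at time $t$, as in Example 1. Every other predicate needs $O(1)$.

**Lower bound.** Events are nullary and rules are safe. By induction along p-edges, each node therefore has at most one rule instance that can ever fire. Replacing rules by these instances, and deleting nodes without one, gives an STG for the grounding of the program over its constants. So assume that the program is propositional.

Each predicate defines a regular language. Choose $p$ in the lowest stratum containing a predicate whose language is not quasi-aperiodic. Let $\eta_p$ be its syntactic morphism. Let $\theta$ be the product of $\eta_p$ with the syntactic morphisms of all predicates in lower strata.

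Some $\eta_p(\Sigma^N)$ contains a non-trivial group. Replacing $N$ by a suitable multiple preserves this and makes $\theta(\Sigma^N)$ closed under products. Pick $u\in\Sigma^N$ such that $g=\eta_p(u)$ is a non-identity element of that group, of order $r$. Choose $\omega\ge1$ with $\theta(u)^\omega$ idempotent, and $y,z\in\Sigma^N$ with $\theta(y)=\theta(u)^\omega$ and $\theta(z)=\theta(u)^{\omega+1}$.

The element $\theta(z)$ generates a group with identity $\theta(y)$ inside $\theta(\Sigma^N)$. Thus $y$ and $z$ have equal images for every lower predicate. Their images for $p$ differ, so there are words $x,x'$ such that $p$ accepts exactly one of $xyx'$ and $xzx'$.

Consider the $2^m$ streams $xw_1\cdots w_mx'$ with $w_i\in\{y,z\}$, where $m\ge r$. Whether $p$ holds at the end is a non-constant function of the number of $z$'s modulo $r$. In particular, it holds on at least $2^{m-r}$ of them.

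A node for $p$ is non-empty iff all event conditions and negative conditions of it and its ancestors hold. Each of these concerns an event or a lower predicate at one time-point, and so depends on at most one $w_i$. The streams on which the node is non-empty thus form a Cartesian product. Fewer than $r$ of its coordinates are free, since otherwise it would contain all residues, including one on which $p$ is false. Each node therefore serves at most $2^r$ streams, and $2^{m-2r}$ nodes are needed at time $|xx'|+mN$. ∎

**Example 2 (Plain LARS).** Let $l_i$ be the event literal $a$ for even $i$ and $\neg a$ for odd $i$. The LARS condition $\boxplus^1\Diamond s$ states that $s$ holds now or held at the previous time-point. With indices modulo 4, consider:

$$s_0\leftarrow go,\ a.\qquad s_i\leftarrow\boxplus^1\Diamond s_i,\ l_i.\qquad s_i\leftarrow\boxplus^1\Diamond s_{i-1},\ l_i.$$

Suppose that $go$ occurs only at time 1, together with $a$. Then $s_i$ holds when $a$ has changed its truth value $i$ times, modulo 4. On continuations built from the blocks $a\,a\,a$ and $a\,\neg a\,a$, the predicate $s_0$ tests the parity of the number of blocks of the second kind. Its language is therefore not quasi-aperiodic. Every safe, globally stratified translation of these nine rules needs exponential width, while a temporally stratified translation achieves constant width.

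## 7 Summary, Related and Further Work

We proved a decidable gap between polynomial and stretched-exponential STG width for projection-free programs. We showed that the gap cannot be widened, and that all positive rational exponents occur below it. For regular queries over nullary events, we identified when global stratification forces exponential width. These are bounds on the graph model, with complete n-edges and one source per positive condition. They do not apply to algorithms that merge alternative derivations into one relation.

The closest work is (Mantenoglou 2026), which introduces STGs and argues their correctness without bounding their size. Tsamoura et al. (2021) study the existence and minimisation of trigger graphs for static data. Fan, Koutris and Roy (2025) bound circuits and formulas for Datalog provenance, where union gates are available. Artale et al. (2025) classify the data complexity of linear monadic temporal Datalog queries. Data complexity does not determine width, since the predicates $q_j$ of Theorem 2 are always true.

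Polynomial-versus-exponential dichotomies hold for the word counts of regular languages (Gawrychowski et al. 2010), their antichains (Mestel 2019), and the results of MSO set queries (Gallot, Lhote and Nguyễn 2025). Theorems 2 and 3 show that minimum path covers have a different spectrum.

Limitedness of distance automata was shown decidable by Hashiguchi (1982). We took stabilisation, and its combination with factorisation trees and descent through ideals, from Leung (1991) and Simon (1994). The additional ingredients here are masks, whose periods are not fixed in advance, and the random layouts of Lemma 4, which turn stabilisation into a lower bound on covers.

Our decision procedure comes with no complexity bound. We also leave open whether the exponents of polynomial growth are always rational, and whether they can be computed.
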